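# ASYMMETRY OF EFFICIENT KERNELS UNDER DAVIES' FOURIER CONDITION IN HIGH DIMENSIONS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Let $X_1,X_2,\dots$ be independent observations from a density $f$ on $R^m$. The sequential estimator of Wolverton and Wagner (1969) and Yamato (1971) is

$$\hat f_n(x)=n^{-1}\sum_{j=1}^n h_j^{-m}K\big(h_j^{-1}(x-X_j)\big).\tag{1}$$

Davies (1973) established its strong uniform consistency for uniformly continuous $f$ and suitable decreasing bandwidths. Writing $k(t)=\int e^{it'u}K(u)\,du$, his argument applies when

$$K\text{ is a bounded density},\qquad \lim_{\|u\|\to\infty}\|u\|^mK(u)=0,\qquad \int|k|<\infty,\tag{2}$$

$$\tau\mapsto|k(\tau t)|\ \text{ is non-increasing on }[0,\infty)\text{ for every }t\in R^m.\tag{3}$$

Davies words the last condition in one-dimensional terms; (3) is the form used in his inequality (14). It has a statistical meaning of its own. The transform of $\hat f_n$ at $t$ has variance $n^{-2}(1-|Ee^{it'X_1}|^2)\sum_j|k(h_jt)|^2$. Thus (3) holds exactly when, at every frequency and for all decreasing bandwidths, (1) is no more variable than the ordinary kernel estimator with bandwidth $h_n$.

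We ask how much accuracy condition (3) costs. Suppose that $K$ has mean zero and covariance $\Sigma$, that $f$ is bounded with bounded continuous second derivatives, and that $h_n=n^{-\gamma}$ with $0<\gamma<1/(2m)$. The leading terms of the bias and variance of (1) are

$$\frac{h_n^2\operatorname{tr}(\Sigma\nabla^2f(x))}{2(1-2\gamma)}\qquad\text{and}\qquad\frac{f(x)\int K^2}{(1+\gamma m)nh_n^m}\tag{4}$$

(cf. Mokkadem, Pelletier and Slaoui (2009)). A linear map will give two kernels the same covariance, and hence the same leading bias. Their leading variances are then proportional to the affine invariant

$$T(K)=(\det\Sigma)^{1/2}\int K^2 .$$

This is least for $K_E\propto(1-\|u\|^2)_+$ (Epanechnikov (1969), Deheuvels (1977)), and the efficiency of $K$ is $\operatorname{eff}(K)=T(K_E)/T(K)$.

Let $\mathcal D_m$ be the class of kernels with mean zero and finite covariance which satisfy (2) and (3). Let $\mathcal S_m$ consist of its symmetric members, those with $K(-u)=K(u)$. Write $d_m$ and $s_m$ for the suprema of the efficiency over these two classes.

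The familiar members of $\mathcal D_m$ are exponentially inefficient. The normal kernel has efficiency of order $m^{1/2}(2/e)^{m/2}$; this decay is discussed by Popov and Zanetti (2024). Infinitely divisible kernels and mixtures of centred normal kernels are no better, because they satisfy $|k(t)|\ge e^{-t'\Sigma t/2}$. Product kernels have $T^{1/m}\ge3/(5\sqrt5)$, whereas $T(K_E)^{1/m}$ tends to the smaller number $(2\pi e)^{-1/2}$. Tlas (2020) constructs compactly supported kernels on the line with monotone transforms, but does not consider efficiency. We know of no earlier lower bound for $d_m$ which stays away from zero.

We shall prove that

$$\lim_{m\to\infty}s_m=(5-2\sqrt6)\,e^{2\sqrt6-4}=0.2482\ldots,$$

$$0.6795\ldots=\frac e4\le\liminf_{m\to\infty}d_m\le\limsup_{m\to\infty}d_m<1 .$$

So the cost of (3) is bounded in the dimension, and *in every sufficiently high dimension all nearly optimal kernels in $\mathcal D_m$ are skew*. Insisting on symmetry within this class multiplies the leading variance by more than 2.7.

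Without (3) the situation is the reverse. Symmetrizing a kernel preserves $\Sigma$ and cannot increase $\int K^2$, and Cline (1988) showed that the admissible kernels for the ordinary estimator have non-negative transforms. Symmetrization, however, need not preserve (3). A real oscillating transform must be lifted clear of zero to become monotone, while a much smaller imaginary term is enough to make its modulus monotone.

We do not determine the limit of $d_m$, or prove that it exists, and we give no numerical value for the dimension from which skew kernels win. The statistical interpretation lets $n\to\infty$ with $m$ fixed.

Two of our devices are borrowed. Proving positivity by writing a Bessel integral in terms of squares is the method of Gasper (1975). The weak limits used in Theorem 2 are a form of the two-scale convergence of Nguetseng (1989).

## 2. Efficiency.

**Preliminaries:** Put $N=m/2$ and $\mu=N+2$. Limits are taken as $m\to\infty$, and $c,C$ denote positive constants independent of $m$. For a non-negative integrable function, $T$ and eff refer to the density proportional to it.

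Each function constructed below is in $L_1\cap L_2$ and is compactly supported, or is such a function convolved with a normal law. After normalizing, centring and convolving with a sufficiently concentrated spherical normal law, it satisfies (2). These operations preserve (3) and symmetry, and change the efficiency arbitrarily little. We therefore need only check (3).

LEMMA 1. *Let $q(u)=1-\|u\|^2$. For a square integrable density $K$ with finite second moments,*

$$\operatorname{eff}(K)\ \ge\ R(K):=\frac{(\int Kq)_+^2}{\int K^2\int q_+^2},$$

*with equality if $K$ has mean zero and covariance $(m+4)^{-1}I$.*

PROOF. Let $\sigma^2=(\det\Sigma)^{1/m}$. Since $\int Kq\le1-\operatorname{tr}\Sigma\le1-m\sigma^2$, we have

$$R(K)\,T(K)\int q_+^2\le\sigma^m(1-m\sigma^2)_+^2 .$$

The right side is greatest at $\sigma^2=(m+4)^{-1}$, and the left side equals this maximum in the stated case. That case includes $K_E$, for which $R=1$. ∎

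For a radial function $K$, put $F(r)=r^NK(r)$ and call $\Phi(v)=N^{-1/2}F(e^{-v/N})$, $v\in R$, its *profile*. The norm of $\Phi$ in $L_2(R)$ equals that of $F$ in $H=L_2((0,\infty),dr/r)$. Polar coordinates give

$$R(K)=\frac{(\int\Phi q_N)_+^2}{\|\Phi\|^2\,\|(q_N)_+\|^2},\qquad q_N(v)=\tfrac N2e^{-v}(1-e^{-2v/N}).\tag{5}$$

Here $q_N\to ve^{-v}$ in $L_2(v_0,\infty)$ for each real $v_0$, and $\|(q_N)_+\|^2\to1/4$.

We next list the facts about Bessel functions that will be used. Write

$$P_\nu(x)=\nu^{1/2}J_\nu(\nu x),\qquad \Omega_\nu(x)=\{(x^2-1)_++\nu^{-2/3}\}^{1/2}\qquad(x>0).$$

For $x>1$, write $\omega=(x^2-1)^{1/2}$ and $\vartheta_\nu(x)=\nu(\omega-\arctan\omega)-\pi/4$, so that $x\vartheta_\nu'=\nu\omega$. The following hold as $\nu\to\infty$. They come from the Debye and uniform Airy expansions (Olver (1974), Chapter 11; DLMF, §§10.19–10.20) and, for the monotonicity in (d), from the product formula for $J_\nu$.

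(a) $|P_\nu|\le C\Omega_\nu^{-1/2}$ for $x>0$, and $|xP_\nu'|\le C\nu\Omega_\nu^{1/2}$ for $x\ge1$.

(b) For bounded $x>1$, $P_\nu=(2/\pi\omega)^{1/2}\{\cos\vartheta_\nu+O(\nu^{-1}\omega^{-3})\}$. Locally uniformly in $x>1$, $xP_\nu'=-\nu(2\omega/\pi)^{1/2}\{\sin\vartheta_\nu+o(1)\}$.

(c) $P_\nu\ge c\nu^{1/6}$ on $[1-\nu^{-2/3},1]$.

(d) On $(0,1]$, $P_\nu$ is positive. There $\ell_\nu=xP_\nu'/(\nu P_\nu)$ is decreasing, takes values in $(0,1)$, and tends to $(1-x^2)^{1/2}$.

In particular, locally uniformly in $x>1$ and $v\in R$,

$$P_\nu(xe^{-v/\nu})=(2/\pi\omega)^{1/2}\cos(\vartheta_\nu(x)-\omega v)+o(1).\tag{6}$$

The subscript is omitted from $P_\nu$, $\Omega_\nu$ and $\ell_\nu$ when $\nu=\mu$.

Our kernels are built from the mixtures

$$K_j[V](u)=\int s^{-\mu}(s^2-\|u\|^2)_+^j\,V(ds),\qquad j=1,2,$$

where $V$ is a positive measure on $(0,1]$. The transform of $q_+^j$ at radius $\rho$ is $2^jj!(2\pi)^N\rho^{-N-j}J_{N+j}(\rho)$. Also $(\rho^{-\nu}J_\nu)'=-\rho^{-\nu}J_{\nu+1}$. Hence, with $x=\|t\|/\mu$ and up to positive factors depending only on $m$, the transforms $k_j[V]$ satisfy

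$$k_2[V]=x^{-\mu}\int P(xs)\,V(ds),\qquad -\frac d{dx}k_1[V]=x^{1-\mu}\int P(xs)\,V(ds).\tag{7}$$

Up to a factor depending only on $m$ and $j$, the profile of $K_j[V]$ is

$$\int g_j(v+N\log s)\,s^{2j-2}\,V(ds),\qquad g_j(v)=\frac{e^{-v}}{j!}\Big\{\tfrac N2(1-e^{-2v/N})\Big\}_+^j .\tag{8}$$

The function $g_j$ is bounded by its limit $v_+^je^{-v}/j!$, so $\int g_j\le1$. For $V_A(ds)=\mu^{1/2}A(s)\,ds$, the profile (8) is $g_j*W$, where $W(v)=\mu^{1/2}N^{-1}s^{2j-1}A(s)$ with $s=e^{-v/N}$, $v>0$. Therefore

$$\|g_j*W\|^2\le\|W\|^2=\frac\mu N\int_0^1s^{4j-3}A(s)^2\,ds.\tag{9}$$

The next lemma produces mixtures for which the integral in (7) lies above a prescribed function.

LEMMA 2. *Let $j\in\{1,2\}$ and $\varepsilon,M>0$. Let $b$ be positive and continuous on $(1,\infty)$, with $I_j(b):=\int_1^\infty b^2x^{3-4j}dx<\infty$. There are a fixed compact interval $\Lambda\subset(1,\infty)$ and, for each large $m$, a function $A$ on $(0,1)$ such that*

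$$c(1-s)\le A(s)\le Cs^{1/4-j}(1-s)^{-1/3},\qquad\int_0^1s^{4j-3}A^2\,ds\le I_j(b)+\varepsilon,\tag{10}$$

*and such that $Q(x)=\int P(xs)\,V_A(ds)$ satisfies*

$$Q\ge b\ \text{ on }\Lambda,\qquad Q\ge Mx^{j-1}\Omega^{-1/2}\ \text{ on }[1,\infty)\setminus\Lambda.\tag{11}$$

*If $j=2$, then also $|xQ'|\le C\mu^{8/9}Q$ on $[1,\infty)$.*

PROOF. We take $A=\eta A_0+A_1$, where $A_0$ serves near $x=1$ and $x=\infty$, and $A_1$ serves on $\Lambda$. Let $Q_0,Q_1$ be the corresponding integrals. Define

$$w(y)=y^{1/4-j}(1-y+\mu^{-2/3})^{-5/6},\qquad A_0(s)=\int_s^1(y^2-s^2)^{-1/2}w(y)\,dy .$$

Since $c\le w(y)\le y^{1/4-j}(1-y)^{-5/6}$, the function $A_0$ obeys the pointwise bounds in (10). Neumann's formula (Watson (1944), §5.43) states that $\int_0^{\pi/2}J_{2\nu}(2z\sin\theta)\,d\theta=\frac\pi2J_\nu(z)^2$. With $\nu=\mu/2$ it yields

$$Q_0(x)=\pi\int_0^1P_\nu(xy)^2w(y)\,dy=\frac\pi x\int_0^xP_\nu(z)^2w(z/x)\,dz.\tag{12}$$

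We claim that

$$\int_{1-\nu^{-2/3}}^xP_\nu(z)^2dz\ge c\,\Omega(x),\qquad1\le x\le2.\tag{13}$$

Suppose first that $x-1\ge S\nu^{-2/3}$, where $S$ is a large constant. On $[(1+x)/2,x]$, both $\omega$ and $\vartheta_\nu'/\nu$ are of order $(x-1)^{1/2}$. The phase increases there by at least $cS^{3/2}$, and the error in (b) is $O(S^{-3/2})$. Thus $P_\nu^2\ge c(x-1)^{-1/2}$ on a fixed proportion of that interval, which gives (13). For $x-1<S\nu^{-2/3}$, (13) follows from (c).

Insert (13) in (12), using only $z\le2$ when $x\ge2$. We obtain

$$Q_0\ge c\,\Omega^{-2/3}\quad(1\le x\le2),\qquad Q_0\ge c\,x^{j-5/4}\quad(x\ge2).\tag{14}$$

Integration by parts in (12) gives

$$xQ_0'=\pi P_\nu(x)^2w(1)-\pi\int_0^1P_\nu(xy)^2\,(yw)'\,dy.$$

The first term is $O(\mu^{1/3+5/9})$ by (a), and $|(yw)'|\le C\mu^{2/3}w$. When $j=2$ we have $Q_0\ge c$ on $[1,\infty)$, and so $|xQ_0'|\le C\mu^{8/9}Q_0$ there.

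Now let $A_1\in C_c^\infty(0,1)$ be fixed, and write $A_1(s)=\int\tilde A(\xi)s^{i\xi}d\xi$. Weber's integral (Watson (1944), §13.24) is

$$\int_0^\infty y^zJ_\mu(y)\,dy=2^z\,\frac{\Gamma((\mu+1+z)/2)}{\Gamma((\mu+1-z)/2)} .$$

Apply it on $\operatorname{Re}z=-1$, where it converges absolutely, and shift the contour to $\operatorname{Re}z=0$. The result is

$$xQ_1(x)=\int\tilde A(\xi)\,x^{-i\xi}\left\{(2/\mu)^{i\xi}\,\frac{\Gamma((\mu+1+i\xi)/2)}{\Gamma((\mu+1-i\xi)/2)}\right\}d\xi .$$

The factor in braces has modulus one and tends to one. Consequently, uniformly in $x$,

$$Q_1(x)=x^{-1}\{A_1(1/x)+o(1)\}.\tag{15}$$

The same formula applied to $-(sA_1)'$ shows that $xQ_1'=O(1/x)$.

It remains to make the choices. Take $\eta$ small. By (14), the ratio of $Q_0$ to $x^{j-1}\Omega^{-1/2}$ is at least $c\Omega^{-1/6}$ on $[1,2]$ and at least $cx^{1/4}$ beyond. We can therefore fix $\Lambda$ so that $\frac12\eta Q_0\ge Mx^{j-1}\Omega^{-1/2}$ on $[1,\infty)\setminus\Lambda$ for large $m$.

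Next fix $A_1\ge0$ with $x^{-1}A_1(1/x)\ge b(x)$ on $\Lambda$ and $\int s^{4j-3}A_1^2\le I_j(b)$. This is possible because $\Lambda$ carries strictly less than the whole of $I_j(b)$. Minkowski's inequality gives the integral bound in (10) if $\eta$ was small enough. By (14) and (15), $Q\ge x^{-1}A_1(1/x)+\frac12\eta Q_0$ on $[1,\infty)$ for large $m$. This proves (11) and, with the estimates for $Q_0'$ and $Q_1'$, the last assertion. ∎

**Skew kernels:** We shall add to the biweight kernel $q_+^2$ a row of translates of a mixture of small mass. Their weights are supplied by the following lemma.

LEMMA 3. *Given $B,\varepsilon>0$, there is a trigonometric polynomial $\psi(\theta)=\sum_lp_le^{il\theta}$ with all $p_l\ge0$, $p_0\le\varepsilon$ and $\sum p_l^2\le2+\varepsilon$, such that for every real $\theta$*

$$|\operatorname{Im}\psi(\theta)|\ge1\quad\text{or}\quad\operatorname{Re}\psi(\theta)\ge B.\tag{16}$$

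PROOF. Let $r=1-1/n$ and

$$g(\theta)=\frac2\pi\log\frac{1+re^{i\theta}}{1-re^{i\theta}}=\frac4\pi\sum_{l=1,3,5,\dots}\frac{r^le^{il\theta}}l .$$

The squares of the coefficients have sum less than 2. Moreover,

$$|\operatorname{Re}g|\le\log2n,\qquad\operatorname{Im}g=\frac2\pi\arctan\frac{2r\sin\theta}{1-r^2}.$$

Fix a small $\eta>0$ and consider $(1+\eta)g(\theta)+(\log n)^2\cos^{2n}\theta$ for large $n$. Where $|\sin\theta|\ge n^{-1/2}$, its imaginary part exceeds $1+\eta/2$ in modulus. Elsewhere $\cos^{2n}\theta\ge1/4$, and its real part exceeds $B+1$. The second summand has non-negative coefficients, and its $L_2$ norm is $O(n^{-1/4}\log^2n)$. A sufficiently long partial sum of the Fourier series has the required properties. ∎

THEOREM 1. $\ \liminf_{m\to\infty}d_m\ge e/4$.

PROOF. Fix $0<\varepsilon<1$. Apply Lemma 2 with $j=2$ and $b=(1+2\varepsilon)(\omega/2\pi)^{1/2}$, so that

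$$I_2(b)=\frac{(1+2\varepsilon)^2}{2\pi}\int_0^\infty\frac{\omega^2\,d\omega}{(1+\omega^2)^3}=\frac{(1+2\varepsilon)^2}{32}.\tag{17}$$

Take $M$ larger than the constants in (a). Using (b) on $\Lambda$, and (a) together with $\Omega\le x$ off $\Lambda$, we find for large $m$

$$|xP'|\le\frac{2\mu}{1+\varepsilon}\,Q,\qquad|P|\le B_0Q\qquad(x\ge1),\tag{18}$$

with $B_0$ independent of $m$. Choose $\psi$ by Lemma 3 with $B=B_0+2$. Put

$$K_0=q_+^2=K_2[\delta_1],\qquad L=K_2[V_A],\qquad a=m^{-1/2}\log m,\qquad\sigma^2=(m\log m)^{-1},$$

$$K^*(u)=K_0(u)+\sum_lp_l\,L(u-lae_1),$$

where $e_1$ is the first coordinate vector. Let $K$ be the convolution of $K^*$ with the normal law of variance $\sigma^2$ on the first axis. Clearly $K\ge0$. By (7), its transform is a positive multiple of

$$x^{-\mu}Z\,e^{-\sigma^2t_1^2/2},\qquad Z=P(x)+Q(x)\psi(\theta),\qquad x=\|t\|/\mu,\quad\theta=at_1 .$$

*Verification of (3).* We shall see that $Z\ne0$ for $t\ne0$. The derivative of $\log|k(\tau t)|$ at $\tau=1$ is then $D_1+D_2-\sigma^2t_1^2$, where

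$$D_1=-\mu+\operatorname{Re}\frac{xP'+xQ'\psi}Z,\qquad D_2=\theta\operatorname{Re}\frac{Q\psi'}Z .$$

We show that this derivative is non-positive in three ranges of $x$.

(i) Let $x\ge1$. By (16) and (18), the number $z=Z/Q$ has $|\operatorname{Im}z|\ge1$ or $\operatorname{Re}z\ge2$. In either case $|z|\ge1$ and $|\operatorname{Re}(1/z)|\le1/2$. Hence (18) and Lemma 2 give

$$D_1\le-\mu+\frac\mu{1+\varepsilon}+C\mu^{8/9}\le-c\mu,\qquad|D_2|\le C|\theta| .$$

Since $Ca|t_1|-\sigma^2t_1^2\le C^2a^2/(4\sigma^2)=O(\log^3m)$, the derivative is negative for large $m$.

(ii) For $x\le1$, both $P$ and $Q$ are positive. The range of $\psi$ is compact and misses $(-\infty,0]$, so $|Z|\ge c(P+Q)$ with $c$ depending only on $\psi$. Also

$$xQ'(x)=\mu\int\ell(xs)P(xs)\,V_A(ds).\tag{19}$$

Let $1-\delta\le x\le1$, where $\delta$ is small and fixed. By (d), $\ell(xs)\le3\delta^{1/2}$ for $s\ge1-\delta$ and large $m$. To treat smaller $s$, put $s_0=1-\delta/2$. Then (d) gives $P(xs)\le(s/s_0)^{c\mu}P(xs_0)$ for $s\le s_0$, with $c$ depending on $\delta$. The lower bound in (10) gives $Q(x)\ge c\mu^{1/2}P(xs_0)$. So the range $s<1-\delta$ contributes an exponentially small fraction of $Q(x)$. It follows that

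$$0\le xP'\le4\delta^{1/2}\mu P,\qquad0\le xQ'\le4\delta^{1/2}\mu Q .$$

Fix $\delta$, depending only on $\psi$, so small that these bounds imply $D_1\le-\mu/2$. Again $|D_2|\le C|\theta|$, and we conclude as in (i).

(iii) Let $0<x\le1-\delta$. Now $P(xs)\le s^{c\mu}P(x)$, so (10) gives $Q/P=O(\mu^{-1/6})$ uniformly. Since $\ell$ decreases, (19) shows that $0\le\mu Q-xQ'\le\mu(1-\ell(x))Q$. Therefore

$$D_1=-\operatorname{Re}\frac{(\mu P-xP')+(\mu Q-xQ')\psi}{P+Q\psi}=-\mu(1-\ell(x))\{1+O(\mu^{-1/6})\}\le0 .$$

For fixed $x$, the function $\log|1+(Q/P)\psi(\theta)|$ is even in $\theta$, and its second derivative is $O(\mu^{-1/6})$. Thus $|D_2|\le C\mu^{-1/6}a^2t_1^2\le\sigma^2t_1^2$ for large $m$. This proves (3).

*The efficiency.* We have $\|g_2\|^2\to3/16$. So (9), (10) and (17) give

$$\limsup\frac{\|L\|^2}{\|K_0\|^2}\le\frac16+O(\varepsilon).$$

A radial function $U$ supported in the unit ball satisfies $\int u_1^2U^2\le\|U\|^2/m$. Hence all but a fraction $4/\log^2m$ of its squared norm lies in the slab $|u_1|<a/2$. Terms of $K^*$ with different centres are therefore asymptotically orthogonal, and

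$$\|K\|^2\le\|K^*\|^2\le(1+o(1))\|K_0\|^2+2p_0\|K_0\|\|L\|+\|L\|^2\sum p_l^2\le\{\tfrac43+O(\varepsilon)+o(1)\}\|K_0\|^2 .$$

The mean of $\|u\|^2$ is $m/(m+6)$ under $K_0$, and it is no larger under $L$. By (10),

$$\int L\Big/\int K_0=\mu^{1/2}\int_0^1s^\mu A(s)\,ds=O(\mu^{-1/6}).$$

So the trace of the covariance of $K$ is at most

$$\frac m{m+6}+O(\mu^{-1/6}a^2)+\sigma^2=\frac m{m+6}+o(1/m).$$

The inequality between arithmetic and geometric means now gives $(\det\Sigma)^{1/2}\le(1+o(1))(m+6)^{-N}$. Since $\int K\ge\int K_0$, we get $T(K)\le\{\frac43+O(\varepsilon)+o(1)\}T(K_0)$. Finally, beta integrals give

$$\operatorname{eff}(K_0)=\frac{(N+3)(N+4)}{3(N+2)^2}\Big(\frac{N+3}{N+2}\Big)^N\to\frac e3 .$$

Letting $\varepsilon\to0$ completes the proof. ∎

**Symmetric kernels:** Here the limit can be found exactly.

THEOREM 2. $\ \lim_{m\to\infty}s_m=(5-2\sqrt6)\,e^{2\sqrt6-4}$.

PROOF. We reduce the problem to one about the quadratic form

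$$\mathcal E(\Phi)=\int(3\Phi^2+2\Phi'^2)=\frac1\pi\int_0^\infty(3+2\omega^2)|\hat\Phi(\omega)|^2d\omega,\qquad\hat\Phi(\omega)=\int\Phi(v)e^{-i\omega v}dv .$$

Put $\lambda=(3/2)^{1/2}$, $\beta=(1+\lambda)^{-1}=\sqrt6-2$ and $\kappa=2e^{-\beta}/\beta$. The asserted limit is $2/\kappa^2$.

Let $\Phi_*$ be the convolution of $v_+e^{-v}$ with $e^{-\lambda v}1_{v>0}$, and let $\Psi(v)=\Phi_*(v+\beta)$. From $\Phi_*'+\lambda\Phi_*=v_+e^{-v}$ we get

$$\mathcal E(\Psi)=\tfrac12,\qquad3\Psi-2\Psi''=\kappa\,ve^{-v}1_{v>-\beta}.$$

Schwarz's inequality for $\mathcal E$ therefore gives

$$4\Big(\int_{-\beta}^\infty\Phi(v)\,ve^{-v}dv\Big)^2\le\frac2{\kappa^2}\,\mathcal E(\Phi),\qquad\text{with equality for }\Phi=\Psi.\tag{20}$$

*Upper bound.* Take kernels $K\in\mathcal S_m$ along any sequence of dimensions tending to infinity. By a linear map we may suppose that $\Sigma=(m+4)^{-1}I$, so that $\operatorname{eff}(K)=R(K)$ and $\int Kq>0$. The transform is real, so by (3) it is non-negative and non-increasing on rays. Averaging over rotations preserves these properties of the transform, leaves $\int Kq$ unchanged, and does not decrease $R$. We may thus take $K$ radial. Multiply it by a constant so that $\|F\|_H=1$.

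Let $\nu=N-1$, $\vartheta=\vartheta_\nu$, and

$$G(x)=\nu x\int_0^\infty J_\nu(\nu xr)F(r)\,dr .$$

This is a positive multiple of $x^Nk(\nu x)$, and $F\mapsto G$ is an isometry of $H$ by Plancherel's theorem. Monotonicity of $k$ means that

$$G-N^{-1}xG'\ge0.\tag{21}$$

Pass to a subsequence along which the profiles converge weakly to some $\Phi$, and along which, for each integer $l$, $Ge^{-il\vartheta}$ converges weakly in $L_2((1,\infty),dx/x)$ to some $c_l$. Then $c_{-l}=\bar c_l$. Expanding $\|G-c_0-2\operatorname{Re}(c_1e^{i\vartheta})\|^2\ge0$ and using the Riemann–Lebesgue lemma, we obtain

$$\|c_0\|^2+2\|c_1\|^2\le1.\tag{22}$$

First we show that $c_l=0$ for $|l|\ge2$. Let $\chi\in C_c^\infty(1,\infty)$. Then

$$\int G\chi e^{-il\vartheta}\frac{dx}x=\nu\int_0^\infty F(r)\Theta(r)\,dr,\qquad\Theta(r)=\int J_\nu(\nu xr)\,x\chi(x)e^{-il\vartheta}\frac{dx}x.\tag{23}$$

Choose $r_0>1$ so that $S(x,r)=x^2r^2-1-l^2(x^2-1)\le-c$ for $r\le r_0$ and $x$ in the support of $\chi$. The operator $\mathcal L=\nu^{-2}(x\,d/dx)^2+x^2r^2-1$ is symmetric with respect to $dx/x$ and annihilates $J_\nu(\nu xr)$. With $g=x\chi/S$,

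$$\mathcal L(ge^{-il\vartheta})=(x\chi+\nu^{-1}\chi_1)e^{-il\vartheta}.$$

Here $\chi_1$ is supported within the support of $\chi$, and it and its derivatives are bounded uniformly in $\nu$ and $r\le r_0$. Thus $x\chi$ may be replaced in $\Theta$ by $-\nu^{-1}\chi_1$. Doing this twice, and using $|J_\nu|\le1$, gives $\Theta=O(\nu^{-2})$ for $r\le r_0$. Also $\int_0^{r_0}F\le r_0$.

For $r>r_0$ we use $\Theta=O(1)$. Since $\int Kq>0$,

$$\int_1^\infty Fr^{N-1}(r^2-1)\,dr\le\int_0^1Fr^{N-1}dr\le1 .$$

As $F\ge0$, it follows that $\int_{r_0}^\infty F$ is exponentially small. Hence (23) tends to zero, and $c_l=0$.

Next let $\sum_l\tau_le^{-il\theta}$ be a non-negative trigonometric polynomial, and let $\chi\ge0$. Multiply (21) by $\chi\sum_l\tau_le^{-il\vartheta}$, integrate by parts with respect to $dx/x$, and pass to the limit. Since $x\vartheta'/N\to\omega$,

$$\sum_l\tau_l(1-il\omega)c_l\ge0\quad\text{a.e.}\tag{24}$$

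Apply this to the Fejér kernels translated by rational angles. Only the terms with $|l|\le1$ survive, and $|1-i\omega|=x$. We conclude that

$$c_0\ge2x|c_1|\quad\text{a.e.}\tag{25}$$

Finally we identify $c_1$. For real $\varphi\in L_2(R)$, put $a_\varphi(x)=x(2\pi\omega)^{-1/2}\hat\varphi(\omega)$ for $x>1$, and $a_\varphi=0$ otherwise. Then $2\|a_\varphi\|_H^2=\|\varphi\|^2$, and every element of the complex space $L_2((1,\infty),dx/x)$ is of the form $a_\varphi$. Let $G_\varphi$ be the function $G$ belonging to the profile $\varphi$. We claim that

$$\|G_\varphi-2\operatorname{Re}(a_\varphi e^{i\vartheta})\|_H\to0.\tag{26}$$

For $\varphi\in C_c^\infty$, the difference tends to zero locally uniformly on $(1,\infty)$ by (6). The squared norm of $G_\varphi$ on a large compact subinterval then accounts for nearly all of $2\|a_\varphi\|^2=\|G_\varphi\|^2$. This proves (26) for such $\varphi$, and the general case follows by density.

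By (26) and the isometry,

$$2\operatorname{Re}\langle a_\Phi,a_\varphi\rangle=\langle\Phi,\varphi\rangle=\lim\langle G,G_\varphi\rangle=2\operatorname{Re}\langle c_1,a_\varphi\rangle$$

for every $\varphi$. So $c_1=a_\Phi$, and (22) and (25) give

$$1\ge\int_1^\infty(4x^2+2)|a_\Phi|^2\frac{dx}x=\mathcal E(\Phi).$$

The profiles are non-negative, and $q_N<0$ for $v<-\beta$. Restricting the integral in (5) to $v>-\beta$ can therefore only increase it. Weak convergence and (20) now yield $\limsup R(K)\le2/\kappa^2$ along the subsequence. Hence $\limsup s_m\le2/\kappa^2$.

*Lower bound.* Let $V_0(ds)=\mu s^{\lambda\mu-1}ds$ and

$$Y(x)=\int P(xs)\,V_0(ds)=\int_0^\infty P(xe^{-v/\mu})e^{-\lambda v}dv .$$

For $v\ge0$ we have $\Omega(x)^2\le e^{2v/\mu}(1+2v)\,\Omega(xe^{-v/\mu})^2$. So (a) gives $|Y|\le C\Omega^{-1/2}$. The same bound and (6) give, locally uniformly in $x>1$,

$$|Y|\le b_0+o(1),\qquad b_0=\Big\{\frac2{\pi\omega(\lambda^2+\omega^2)}\Big\}^{1/2}.$$

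Apply Lemma 2 with $j=1$, $b=(1+\varepsilon)b_0$ and $M$ large. For large $m$ we get $Y+Q\ge0$ on $[1,\infty)$, and on $(0,1]$ both terms are positive by (d). By (7), the transform of $K=K_1[V_0+V_A]$ is radially non-increasing. As it tends to zero, it is non-negative, and (3) holds.

In the normalization (8), the profile of $K_1[V_0]$ tends to $\Phi_*$ in $L_2$. The profile $g_1*W$ of $K_1[V_A]$ tends weakly to zero, since it is bounded in $L_2$ and, by (10), the norm of $W$ on each bounded interval tends to zero. Furthermore, $|\hat\Phi_*|^2=(1+\omega^2)^{-2}(\lambda^2+\omega^2)^{-1}$, so

$$I_1(b_0)=\frac2\pi\int_0^\infty\frac{d\omega}{(1+\omega^2)(\lambda^2+\omega^2)}=2\int(\Phi_*^2+\Phi_*'^2).$$

By (9) and (10), the squared norm of the whole profile is at most $\mathcal E(\Phi_*)+O(\varepsilon)+o(1)$.

Dilating $K$ by $e^{\beta/N}$ shifts its profile by $\beta$, up to a constant factor. The shifted profiles vanish for $v<-\beta$ and tend weakly to $\Psi$. Lemma 1, (5) and the equality in (20) give $\liminf\operatorname{eff}(K)\ge2/\kappa^2-O(\varepsilon)$. Let $\varepsilon\to0$. ∎

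The limit in Theorem 2 is below $1/4$, and $e/4$ is more than $2.73$ times as large. Theorems 1 and 2 therefore have the following consequence.

COROLLARY. *For all sufficiently large $m$, no kernel in $\mathcal D_m$ of efficiency at least $1/4$ is symmetric. Moreover, every kernel in $\mathcal S_m$ can then be replaced by one in $\mathcal D_m$ which has the same leading bias in (4), and whose leading variance is smaller by a factor of at least $2.7$.*

**Arbitrary kernels:** Skewness does not remove the whole cost of (3).

THEOREM 3. $\ \limsup_{m\to\infty}d_m<1$.

PROOF. Suppose that $K\in\mathcal D_m$ and $\operatorname{eff}(K)\to1$ along a sequence of dimensions. Normalize the covariance as in Lemma 1. Let $\bar k(\rho)$ be the mean of $|k|$ over the sphere of radius $\rho$. It is Lipschitz and non-increasing, and its norm in $L_2(R^m)$ is at most that of $k$. With $\nu=N-1$, let $G$ be the positive multiple of $x^N\bar k(\nu x)$ having unit norm in $H$. Then (21) holds almost everywhere. Hence the weak limits $c_l$, defined as before along a subsequence, satisfy (24).

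Let $G_E$ be the function $G_\varphi$ belonging to the normalized profile of $q_+$. Since $\int Kq\le\int Kq_+$, Parseval's formula gives $R(K)^{1/2}\le\langle G,|G_E|\rangle$. So $G-|G_E|\to0$ in $H$. The normalized profile of $q_+$ tends to $\varphi=2v_+e^{-v}$, for which $a_\varphi$ has no zeros in $(1,\infty)$. By (26),

$$G-2|a_\varphi|\,|\cos(\vartheta+\arg a_\varphi)|\to0\quad\text{in }H .$$

The Fourier series $|\cos\theta|=\frac2\pi(1+\frac23\cos2\theta-\cdots)$ converges uniformly, so $|c_2|=c_0/3>0$ almost everywhere. On the other hand, (24) applied to $1+\cos(2\theta+\alpha)$, with $\alpha$ rational, gives $c_0\ge(1+4\omega^2)^{1/2}|c_2|$. These two relations are incompatible for $\omega>\sqrt2$. ∎
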